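\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]

\begin{document}

\title{The sharp range of the oracle property for high-dimensional linear differential equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We estimate the sparse linear differential equation that best approximates a $p$-dimensional trajectory observed with noise at $n$ times. The true system may be nonlinear. For well-conditioned trajectories with Sobolev smoothness $s>1$ and frequency scale $\Omega$, and a fixed noise level, we determine when the oracle property is attainable. It is necessary and sufficient that $\Omega=o(n^{(4s-5)/(4s-2)})$ and, up to a constant, that the nonzero coefficients exceed $\Omega\sqrt{\log p/n}$. With three derivatives this permits $k$ nonzero coefficients with $k\log(ep/k)=o(n^{7/10})$, whereas the oracle theorem of Lian (2008) requires $p=o(n^{1/10})$. Sufficiency is proved for a corrected two-step estimator that is computable in polynomial time and needs no irrepresentable condition. Necessity holds for all estimators. At the critical order of $\Omega$, no estimator is uniformly asymptotically normal at the parametric rate, even if the support is known and the variance may be inflated.
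\end{abstract}

\section{Introduction}
Time course experiments often record a solution $m=(m_1,\ldots,m_p)^T$ of a system of ordinary differential equations (ODE's)
\begin{equation}\label{eq:ode}
m'=F(m)
\end{equation}
through measurements $Y_i=m(X_i)+\epsilon_i$, $i=1,\ldots,n$. A model for $F$ can be fitted in two ways. One compares its solutions with the data; for linear systems of fixed dimension, the resulting least squares estimator is shown to be asymptotically normal in \cite{wang24}. The other, going back to \cite{varah}, smooths the data and then minimizes the residual of the equation. In fixed dimension such two-step estimators attain the $\sqrt n$ rate \cite{brunel,gk,dk}.

For large $p$ a sparse linear system $m'=Am$ is a common working model \cite{lu,wu}. Lian \cite{lian} defined the target as the matrix giving the best linear approximation to (\ref{eq:ode}) along the trajectory, and combined local polynomial smoothing with the SCAD penalty of \cite{fanli}. His main theorem is an oracle property: some local minimizer identifies the zero coefficients and has, on the others, the normal limit of the two-step estimator with known support. The theorem assumes three continuous derivatives and independent Gaussian errors. Its conditions force $p=o(n^{1/10})$, and the nonzero coefficients must dominate $p^2/(\sqrt n\rho_{1n})$, where $\rho_{1n}$ bounds the eigenvalues of the Gram matrix from below. He suggested that the restriction on $p$ could be weakened.

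Later work reaches exponentially large $p$ in more flexible, correctly specified models, with different conclusions. For additive systems, \cite{csw} proves selection consistency under an irrepresentable condition and H\"older smoothness at least three, with a signal requirement at a nonparametric rate. For kernel models with a bounded number of active terms, \cite{dl22} proves selection consistency and \cite{dl24} gives confidence bands of nonparametric width. In \cite{psi}, independent views of one trajectory are used for inference on the best linear approximation within a selected model. In regression, \cite{lw12,lw17} treat noisy covariates and selection by nonconvex penalties, and \cite{ckr} corrects the bias of least squares to go beyond $\sqrt n$ covariates in a misspecified model. To our knowledge, the range of dimension, smoothness and signal strength in which the oracle property can hold for ODE's has not been determined.

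In this paper we determine that range. A frequency scale $\Omega$ has to enter the answer, because many functions on a fixed interval can be well conditioned only if they oscillate. If every $d$ of the $p$ coordinates are well conditioned, then $\Omega\gtrsim d\log(ep/d)$, and this order is attained. At a fixed noise level, the conditions
\[
\Omega=o\big(n^{(4s-5)/(4s-2)}\big),\qquad
\min_{j:\beta_{0j}\ne0}|\beta_{0j}|\gtrsim\Omega\sqrt{\log p/n}
\]
turn out to be necessary and sufficient for the oracle property for a row $\beta_0$ of the target. Thus $p$ may be exponential in a power of $n$, any smoothness above $5/4$ can be used, and for $s>2$ the number of nonzero coefficients may exceed $\sqrt n$. The positive result also allows correlated sub-Gaussian errors and eigenvalues tending to zero.

Several of our tools are borrowed. Sample splitting for quadratic functionals and lower bounds from random high-frequency perturbations go back to \cite{br}; the number $5/4$ is their threshold $2j+1/4$ for $\int (f^{(j)})^2$ at $j=1/2$. Removing higher order bias through products of independent factors is the idea of \cite{robins,kl}, and rotating the folds is cross-fitting \cite{dml}. Our recursion is a version of the surrogate loss iteration of \cite{wksz,jly}, and the inner algorithm uses hard thresholding at an enlarged sparsity level as in \cite{jtk}. The main step in the upper bound is to couple the penalized recursion with an unpenalized one started at the true parameter. This gives selection at the optimal signal strength even if the first iterates select the wrong variables.

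Section 2 defines the estimator and states the results. Section 3 works out three examples, including the setting of \cite{lian}. Section 4 discusses what remains open, and Section 5 contains the proofs.

\section{Corrected two-step estimator and its asymptotic properties}
\subsection{Corrected two-step estimation}
We observe $Y_i=m(X_i)+\epsilon_i\in\mathbb R^p$, where the $X_i$ are i.i.d.\ uniform on $(0,1)$ and $p=p_n\to\infty$. The rows of $A$ can be treated separately, so consider the first. For a weight function $w$, put
\[
Q=\int_0^1 mm^Tw,\qquad b=\int_0^1 m_1'\,m\,w .
\]
The target $\beta_0$ is a sparse minimizer of $\int(m_1'-\beta^Tm)^2w$, so $Q\beta_0=b$. Its support is $S$. The residual $r=m_1'-\beta_0^Tm$ need not vanish.

We write $\|\cdot\|$ for Euclidean and spectral norms, $\|\cdot\|_2$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(0,1)$, and $H^s$ for the $L^2$ Sobolev space on $(0,1)$. A vector is $d$-sparse if it has at most $d$ nonzero entries. The smoothness $s>1$, the weight $w$ and an integer $L\ge1$ are fixed. All other parameters may depend on $n$. These include a noise level $\sigma$, a sparsity level $2\le d\le p$ and an eigenvalue bound $\rho\in(0,1]$, whose roles are specified in Section 2.2. We put $\nu=n/\sigma^2$.

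\medskip\noindent\emph{First step.}
Divide the sample into folds $0,\ldots,L$ and each fold into two groups of size $n_1=n/(2L+2)$, discarding a bounded number of observations if necessary. Let $\mathcal P_J$ be the piecewise polynomials of degree at most $\lceil s\rceil$ on $J$ equal cells. Let $\Pi_J$ be the $L^2$ projection onto the \emph{continuous} functions in $\mathcal P_J$. Set $N=\lfloor n/\log^2n\rfloor$ and choose $J\le N$.

For a group $G$, let $\tilde m^G$ be the coordinatewise least squares fit from $\mathcal P_N$ (of minimal norm if it is not unique), and let $\hat m^G=\Pi_J\tilde m^G$. If fold $l$ consists of $G$ and $G'$, define
\begin{align*}
\hat Q_l&=\frac12\int\big\{\hat m^G(\hat m^{G'})^T+\hat m^{G'}(\hat m^G)^T\big\}w,\\
\hat b_l&=\frac12\int\big\{(\hat m_1^G)'\hat m^{G'}+(\hat m_1^{G'})'\hat m^G\big\}w .
\end{align*}

\noindent\emph{Second step.}
Given a map $\mathcal T:\mathbb R^p\to\mathbb R^p$, compute $\beta^{(0)},\ldots,\beta^{(L)}$ from
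\begin{equation}\label{eq:rec}
\beta^{(l)}=\mathcal T(c_l),\qquad c_0=\hat b_0,\qquad
c_l=\hat b_l+(\hat Q_0-\hat Q_l)\beta^{(l-1)}\quad(l\ge1).
\end{equation}
Two maps are used. The unpenalized map on an index set $T$ is $c\mapsto H_Tc$. Here $H_T$ is the Moore--Penrose inverse of $(\hat Q_0)_{TT}$, padded with zeros to size $p\times p$.

The penalized map $\mathcal T_\lambda$ takes thresholded proximal gradient steps for
\[
\tfrac12\beta^T\hat Q_0\beta-c^T\beta+\sum_jp_\lambda(|\beta_j|),
\]
where $p_\lambda$ is the SCAD penalty with parameter $a=1+4/\rho$. To define it, let
\[
g_\lambda(x)=\operatorname{sgn}(x)\min\Big\{\lambda,\frac{(|x|-\lambda)_+}{a-1}\Big\},
\qquad \operatorname{soft}_\lambda(x)=\operatorname{sgn}(x)(|x|-\lambda)_+
\]
act coordinatewise, and let $\operatorname{top}_K$ keep the $K=\lfloor d/3\rfloor$ entries of largest modulus. Then $\mathcal T_\lambda(c)$ is the result of $\lceil4\rho^{-1}\log\nu\rceil$ iterations, started at zero, of
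\begin{equation}\label{eq:inner}
\beta\longmapsto\operatorname{top}_K\operatorname{soft}_\lambda\big\{\beta-\hat Q_0\beta+c+g_\lambda(\beta)\big\}.
\end{equation}

Choose a threshold $t$. If $d<p$, run (\ref{eq:rec}) with $\mathcal T_\lambda$ and $\lambda=t/a$. If $d=p$, no penalty is needed and we run it with $H_{\{1,\ldots,p\}}$. In both cases set
\[
\hat S=\{j:|\beta_j^{(L)}|>t\}.
\]
Finally, run (\ref{eq:rec}) with $H_{\hat S}$ for each of the $L+1$ cyclic relabelings of the folds. The estimator $\hat\beta$ is the average of the $L+1$ final iterates. Its cost is polynomial in $n$, $p$, $1/\rho$ and $\log\nu$.

\subsection{Asymptotic properties}
Let $B\ge\Omega\ge1$ and $1\le k\le p$, and write
\[
D=d\log(ep/d),\qquad q=\rho^{-1}\sqrt{D/\nu},\qquad \omega=B\sqrt{\log p/\nu}.
\]
We use the following conditions.
\begin{enumerate}
\item[(A)] $w\in C^{\lceil s\rceil}[0,1]$, $0\le w\le1$, $w\not\equiv0$ and $w(0)=w(1)=0$.
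\item[(B)] The $\epsilon_i$ are i.i.d., centered and independent of the design, with $Ee^{u^T\epsilon_i}\le e^{\sigma^2\|u\|^2/2}$ for all $u$. Their covariance matrix satisfies $\lambda_{\min}(\Sigma)\ge c_\Sigma\sigma^2$ for a fixed $c_\Sigma>0$.
\item[(C)] For every $d$-sparse unit vector $u$,
\[
u^TQu\ge\rho,\qquad \|u^Tm\|_2\le1,\qquad \|u^Tm\|_{H^s}\le\Omega^s .
\]
\item[(D)] $\beta_0$ is $k$-sparse and $\|\beta_0\|\le B$. Either $d=p$ or $60k\le\rho^2d$.
\item[(E)] $J\le N$ and
\[
\eta_1:=\Big(\frac\Omega J\Big)^{s-1}+\Big(\frac{J^3}{\nu\Omega^2}\Big)^{1/2}
+\sqrt\nu\Big\{\Big(\frac\Omega J\Big)^{2s-1}+\Big(\frac\Omega N\Big)^s\Big\}\to0 .
\]
\item[(F)] $\eta_2:=q+\sqrt D\,q^L\to0$; equivalently, $D^{1+1/L}=o(\rho^2\nu)$.
\item[(G)] $\min_{j\in S}|\beta_{0j}|\ge2t$, where $t\ge C_1\rho^{-1}\omega$ if $d=p$ and $t\ge C_1\rho^{-3/2}\omega$ if $d<p$. Here $C_1$ is a sufficiently large constant.
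\end{enumerate}
Unless stated otherwise, constants depend only on $s,w,L$ and $c_\Sigma$. The limits in Theorems \ref{th:fun} and \ref{th:oracle} hold along every sequence of models satisfying the conditions, and hence uniformly.

The bound $\|u^Tm\|_2\le1$ is a normalization, since rescaling the data changes $\sigma$ but not $\beta_0$. Conditions (C) and (D) make the sparse minimizer unique even if $Q$ is singular. One may read $\Omega$ as the length of the experiment in the natural time unit of the system. In that unit the coefficients are $\beta_0/\Omega$, which explains the factor $\Omega$ in the rates. The first result shows that $\Omega$ must grow with the dimension.

\begin{prop}\label{pr:dim}
Under (A) and (C), $D\le C\Omega\rho^{-1/(2s)}\log(e/\rho)$.
\end{prop}

For $u\in\mathbb R^p$, define the vector-valued function $\psi_u$ and the number $V(u)$ by
\[
\psi_u=u\,rw-\beta_0\,(u^Tm)w-e_1\{(u^Tm)w\}',\qquad V(u)=\int\psi_u^T\Sigma\psi_u ,
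\]
where $e_j$ denotes a coordinate vector.

\begin{thm}\label{th:fun}
(Integral functionals) Assume (A)--(F). There is an event $\mathcal E$, depending only on the design, with $P(\mathcal E)\to1$, such that the following hold conditionally on any design in $\mathcal E$.
\begin{itemize}
\item[(i)] For large $n$, every fold $l$, all $d$-sparse $u,\theta$, all $\theta_0\in\mathbb R$ and $1\le z\le J$, with probability at least $1-Ce^{-z}$,
\[
\big|u^T\{\theta_0(\hat b_l-b)-(\hat Q_l-Q)\theta\}\big|
\le C\|u\|(\Omega|\theta_0|+\|\theta\|)\sqrt{z/\nu}.
\]
\item[(ii)] If $u\ne0$ is $d$-sparse and $\eta_1\sigma B\|u\|=o(\sqrt{V(u)})$, then
\[
\sqrt{\frac n{V(u)}}\;\frac1{L+1}\sum_{l=0}^Lu^T(\hat b_l-\hat Q_l\beta_0)\stackrel d\to N(0,1).
\]
\end{itemize}
\end{thm}

For a unit vector $\gamma$ supported on $S$, let $v=Q_{SS}^{-1}\gamma_S$, padded with zeros, and put
\[
V_\gamma=V(v),\qquad \tau_\gamma=\sigma B\|v\|.
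\]
The derivative of $m\mapsto\gamma_S^TQ_{SS}^{-1}b_S$ in a direction $h$ is $\int\psi_v^Th$. Thus $V_\gamma/n$ is the first order variance of the two-step estimator with known support, which is the benchmark used in \cite{lian}.

\begin{thm}\label{th:oracle}
(Oracle property) Assume (A)--(G).
\begin{itemize}
\item[(i)] With probability tending to one, $\hat S=S$ and $\|\hat\beta-\beta_0\|_\infty\le C\omega/\rho$.
\item[(ii)] If $(\eta_1+\eta_2)\tau_\gamma=o(\sqrt{V_\gamma})$, then
\begin{equation}\label{eq:clt}
\sqrt{n/V_\gamma}\;\gamma^T(\hat\beta-\beta_0)\stackrel d\to N(0,1).
\end{equation}
\item[(iii)] We have $c\rho^2B^{-2}\sum_{j\ge2}\beta_{0j}^2\le V_\gamma/\tau_\gamma^2\le C$. In particular, (\ref{eq:clt}) holds for every $\gamma$ if $\rho$ and $B^{-2}\sum_{j\ge2}\beta_{0j}^2$ are bounded away from zero.
\end{itemize}
\end{thm}

Given $\mathcal E$, the failure probability in (i) is $O(p^{-2})$. Hence the support of the entire matrix is recovered when every row satisfies the conditions.

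We turn to necessity. Let $\mathcal M(\mu)$ be the set of trajectories satisfying (C) and (D) with $B=2\Omega$, together with
\[
\min_{j\in S}|\beta_{0j}|\ge\mu,\qquad \sum_{j\ge2}\beta_{0j}^2\ge\Omega^2/4 .
\]
The last requirement keeps the oracle variance nondegenerate. Let $\mathcal M_2$ consist of the members of $\mathcal M(\Omega/2)$ with $S=\{1,2\}$, and put
\[
\alpha=\frac{4s-5}{4s-2}.
\]

\begin{thm}\label{th:lower}
(Lower bounds) Assume (A) and $\epsilon_i\sim N(0,\sigma^2I_p)$. There are constants $\rho_0,c_*>0$ with the following property. Let $\rho\le\rho_0$, $k\ge3$ and $D\le\Omega\le\nu$, with $d$ and $k$ related as in (D).
\begin{itemize}
\item[(i)] If $\mu\le c_*\Omega\sqrt{\log p/\nu}$, every selection rule $\tilde S$ satisfies
\[
\liminf_n\sup_{m\in\mathcal M(\mu)}P_m(\tilde S\ne S)\ge1/2 .
\]
\item[(ii)] Suppose $\limsup\Omega/\nu^\alpha>0$, and let $C_2$ be any constant. There is no estimator $\tilde\beta_2$ with normalization $0<\tilde V(m)\le C_2^2\sigma^2\Omega^2$ such that $\{n/\tilde V(m)\}^{1/2}(\tilde\beta_2-\beta_{02})$ converges to $N(0,1)$ uniformly over $\mathcal M_2$.
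\item[(iii)] If $\Omega/\nu^\alpha\to\infty$, then for every estimator $\tilde\beta_2$ and every $z>0$,
\[
\liminf_n\sup_{m\in\mathcal M_2}P_m\big(|\tilde\beta_2-\beta_{02}|>z\Omega/\sqrt\nu\big)\ge1/2 .
\]
\end{itemize}
All three statements remain true if the classes are restricted to solutions of (\ref{eq:ode}) with infinitely differentiable $F$.
\end{thm}

Say that a procedure has the \emph{oracle property on a class} if it selects $S$ with probability tending to one and satisfies (\ref{eq:clt}), uniformly over the class and over $\gamma$.

\begin{cor}\label{co:sharp}
(Sharp range) In the setting of Theorem \ref{th:lower}, let $\rho$ be fixed, let $\sigma$ be bounded away from zero, and let $\Omega=o(\nu)$. Put $\mu=C_3\Omega\sqrt{\log p/\nu}$. If $C_3$ is a sufficiently large constant, depending also on $\rho$, then a procedure with the oracle property on $\mathcal M(\mu)$ exists if and only if
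\[
\Omega=o\big(\nu^{(4s-5)/(4s-2)}\big).
\]
In that case the procedure of Section 2.1 has the property, with
\[
J=\big\lceil\Omega(\nu^2/\Omega)^{1/(4s+1)}\big\rceil,\qquad L=\lceil(4s-5)/3\rceil,\qquad t=\mu/2 .
\]
If $C_3\le c_*$, no procedure has the property.
\end{cor}

By Proposition \ref{pr:dim}, the assumption $D\le\Omega$ only fixes a constant. The proof of Theorem \ref{th:lower} also exhibits members of the class with many nonzero coefficients. For fixed $\sigma$, $d\asymp k$ and the smallest possible frequency scale $\Omega\asymp D$, the condition of the corollary is $k\log(ep/k)=o(n^\alpha)$. For $s=3$ we have $\alpha=7/10$. For $s\le5/4$ the condition never holds.

\section{Examples}
\subsection{The setting of Lian}
Assume the conditions of \cite{lian}, with $w\in C^3$ and with the $C^3$ norms of the $m_j$ bounded uniformly. Those conditions include bounded coefficients, $p=o(n^{1/10})$, and
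\[
\lambda_n\to0,\qquad \frac{p^2}{\sqrt n\rho_{1n}\lambda_n}\to0,\qquad \min_{j\in S}|\beta_{0j}|/\lambda_n\to\infty .
\]
After the data are divided by $C\sqrt p$, conditions (C) and (D) hold with
\[
s=3,\quad d=p,\quad \Omega=1,\quad \rho\asymp\rho_{1n}/p,\quad \nu\asymp np,\quad B=1+\|\beta_0\|=O(\sqrt p).
\]
Take $L=1$ and $J=\lceil\nu^{1/5}\rceil$. Then $\eta_1=O(n^{-1/5})$ and $\eta_2\asymp p^{3/2}/(\sqrt n\rho_{1n})$, and both are $o(p^{-1/2})$. Condition (G) asks at most for $t\ge Cp\sqrt{\log p}/(\sqrt n\rho_{1n})$, so $t=\lambda_n$ is allowed.

The normality proof in \cite{lian} also uses that the covariance matrix of the integral functionals has eigenvalues at least $c/n$. In our notation this gives $V_\gamma\ge c\tau_\gamma^2/p$, so the proviso in Theorem \ref{th:oracle}(ii) holds. Both conclusions of his oracle theorem therefore hold for $\hat\beta$.

\subsection{Trajectories with uniformly bounded Sobolev norms}
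The dimension also improves when the smoothness norms are not allowed to grow. Take $s=3$ and observe $\Omega^{-3}m$, $m\in\mathcal M(\mu)$, with errors of unit variance. Every coordinate has $H^3$ norm at most one. The experiment is equivalent to observing $m$ with $\sigma=\Omega^3$, so the sharp condition of Corollary \ref{co:sharp} becomes $\Omega=o(n^{7/52})$. With $\Omega\asymp D$, this allows $p=o(n^{7/52})$ when $d=p$, and $\log p=o(n^{7/52})$ when $d$ is bounded.

\subsection{Exactly linear systems}
Let $m'=Am$, let $w$ be infinitely differentiable, and fix $\sigma$ and $\rho$. Suppose the first two inequalities of (C) hold with $d=p$. Since $u^Tm^{(j)}=((A^T)^ju)^Tm$, the third holds for every $s$ with $\Omega=C_s(1+\|A\|)$. If $\|A\|\le n^{1-\delta}$ for some $\delta>0$, choose $s$ with $\alpha>1-\delta$. Then (E) and (F) hold with $J$ and $L$ as in Corollary \ref{co:sharp}.

For instance, if $w>0$ on $(0,1)$, this covers the system with coordinates $\cos4\pi jx$ and $\sin4\pi jx$, $1\le j\le p/2$, and all its orthogonal transformations. Here $\|A\|=2\pi p$, so every power of $n$ below one is an admissible dimension.

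\section{Conclusions}
For well-conditioned trajectories, the oracle property for the best linear approximation to an ODE is governed by the frequency scale and the signal strength. We have found the exact order of the first and the optimal order of the second. Beyond the factor $\sqrt{\log p}$ in the signal strength, dimension and sparsity matter only because they force the frequency scale to grow.

The positive results concern the corrected estimator, and we make no claim that the uncorrected SCAD estimator has the same range. The tuning parameters depend on the parameters of the class, and their data-driven choice is not treated. We also leave open the best dependence on $\rho$ when $\rho\to0$. Finally, parts (ii) and (iii) of Theorem \ref{th:lower} rely on misspecification, and Section 3.3 shows that exactly linear systems behave better.

\section{Proofs}
Throughout, $n$ is sufficiently large. We use the standard approximation and inverse inequalities for continuous piecewise polynomials on a uniform mesh \cite[Chapters 4 and 14]{bs}:
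\begin{equation}\label{eq:approx}
\begin{gathered}
\|f-\Pi_Jf\|_2\le CJ^{-\varsigma}\|f\|_{H^\varsigma}\quad(0\le\varsigma\le s),\\
\|(f-\Pi_Jf)'\|_2\le CJ^{1-s}\|f\|_{H^s},\qquad \|(\Pi_Jf)'\|_2\le CJ\|\Pi_Jf\|_2 .
\end{gathered}
\end{equation}
Multiplication by $w$ is bounded on $H^\varsigma$ for $0\le\varsigma\le s$. By the Sobolev interpolation inequality, (C) implies
\begin{equation}\label{eq:interp}
\|u^Tm\|_{H^\varsigma}\le C\Omega^\varsigma\|u\|\qquad(0\le\varsigma\le s,\ u\ d\text{-sparse}).
\end{equation}

\begin{proof}[Proof of Proposition \ref{pr:dim}]
Take $J_0=\lceil C\Omega\rho^{-1/(2s)}\rceil$ with $C$ large. Since $w\le1$, (C) and (\ref{eq:approx}) give
\[
\tfrac12\sqrt\rho\,\|u\|\le\|\Pi_{J_0}u^Tm\|_2\le\|u\|
\]
for $d$-sparse $u$. The range of $\Pi_{J_0}$ has dimension at most $CJ_0$, so $d\le CJ_0$. This proves the claim if $p<2d$.

Otherwise put $d'=\lfloor d/2\rfloor\le p/4$. There are at least $\exp\{cd'\log(p/d')\}$ binary vectors with $d'$ ones and pairwise Hamming distance at least $d'/2$ \cite[Lemma 4.10]{massart}. After normalization, their images under $u\mapsto\Pi_{J_0}u^Tm$ are $c\sqrt\rho$-separated points of a unit ball of dimension at most $CJ_0$. Comparing volumes gives $cD\le CJ_0\log(e/\rho)$.
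\end{proof}

Under (E) and (F) we have $\nu\to\infty$, $\rho^{-2}\le\nu$ and $J\ge\Omega\nu^{1/(4s-2)}$. The proposition therefore yields
\begin{equation}\label{eq:DJ}
\log p\le D\le C\Omega\nu^{1/(4s)}\log\nu=o(J).
\end{equation}

Let $\varphi$ be the vector of the orthonormal basis of $\mathcal P_N$ formed by rescaled Legendre polynomials on the cells. Let $P_N$ be the projection onto $\mathcal P_N$, and put $\Gamma_G=n_1^{-1}\sum_{i\in G}\varphi(X_i)\varphi(X_i)^T$. Write $\bar f^G$ for the least squares fit to noiseless values of a function $f$, so that $\tilde m^G=\bar m^G+\xi^G$, where $\xi^G$ is the fit to the errors. When $\Gamma_G$ is invertible,
\[
\langle u^T\xi^G,h\rangle=\sum_{i\in G}W_i(h)\,u^T\epsilon_i,\qquad
W_i(h)=n_1^{-1}\varphi(X_i)^T\Gamma_G^{-1}\int\varphi h .
\]

\begin{lemma}\label{le:design}
For a suitable $C$, the event $\mathcal E=\{\max_G\|\Gamma_G-I\|\le C/\sqrt{\log n}\}$ has probability tending to one. On $\mathcal E$, uniformly in $f$ and $h$,
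\begin{gather*}
\|\bar f^G-f\|_2\le CN^{-s}\|f\|_{H^s},\\
\sum_{i\in G}W_i(h)^2=\frac{1+o(1)}{n_1}\|P_Nh\|_2^2,\qquad
\max_i|W_i(h)|\le\frac{C\sqrt N}n\|h\|_2 .
\end{gather*}
\end{lemma}
\begin{proof}
The matrix $\Gamma_G-I$ has $N$ diagonal blocks of fixed size and is zero elsewhere. Each entry of a block is an average of centered variables whose moduli and variances are at most $CN$. Bernstein's inequality and a union bound give $P(\mathcal E)\to1$. The statements about $W_i$ follow from
\[
\sum_iW_i(h)^2=n_1^{-1}\Big(\int\varphi h\Big)^T\Gamma_G^{-1}\int\varphi h
\quad\text{and}\quad \|\varphi(x)\|\le C\sqrt N .
\]

Let $e=f-\Pi_Nf$. Least squares reproduces $\Pi_Nf$, so $\bar f^G-f=\bar e^G-e$. On $\mathcal E$ each cell contains at most $2n_1/N$ points of $G$. Hence
\[
\|\bar e^G\|_2^2\le\frac2{n_1}\sum_{i\in G}e(X_i)^2
\le\frac4N\sum_{\text{cells}}\sup_{\text{cell}}e^2
\le C(\|e\|_2^2+N^{-2}\|e'\|_2^2).
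\]
Now apply (\ref{eq:approx}).
\end{proof}

Until the end of the proof of Theorem \ref{th:oracle}, we condition on a design in $\mathcal E$. The groups remain independent. By (B) and the lemma, for fixed $u$ and $h$,
\begin{equation}\label{eq:subg}
P\big(|\langle u^T\xi^G,h\rangle|>C\|u\|\,\|h\|_2\sqrt{z/\nu}\big)\le2e^{-z}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{th:fun}]
Let $\theta,u$ be $d$-sparse unit vectors and let $G\ne G'$. Put $f=\theta^Tm$, $g=u^Tm$, $\hat f=\theta^T\hat m^G$ and $\hat g=u^T\hat m^{G'}$. We claim that
\begin{align}
\int(\hat f\hat g-fg)w&=\langle\theta^T\xi^G,gw\rangle+\langle u^T\xi^{G'},fw\rangle+R_1,\label{eq:e1}\\
\int(\hat f'\hat g-f'g)w&=-\langle\theta^T\xi^G,(gw)'\rangle+\langle u^T\xi^{G'},f'w\rangle+\Omega R_2,\label{eq:e2}
\end{align}
where
\begin{equation}\label{eq:rem}
P\big(|R_1|+|R_2|>C\eta_1\sqrt{z/\nu}\big)\le Ce^{-z}\qquad(1\le z\le J).
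\end{equation}
Write $\hat f=f+e_f+\xi_f$, where
\[
e_f=(\Pi_Jf-f)+\Pi_J(\bar f^G-f),\qquad \xi_f=\Pi_J\theta^T\xi^G,
\]
and decompose $\hat g$ in the same way. We bound the terms of degree zero, one and two in the noise.

\emph{Degree zero.} By (\ref{eq:approx}), Lemma \ref{le:design} and $J\le N$,
\[
\|e_f\|_2\le C(\Omega/J)^s,\qquad \|e_f'\|_2\le CJ(\Omega/J)^s .
\]
Since $\Pi_Jf-f$ is orthogonal to $\Pi_Jh$, we also have
\[
|\langle e_f,h\rangle|\le C\Omega^sJ^{1-2s}\|h\|_{H^{s-1}}+C(\Omega/N)^s\|h\|_2 .
\]
The same bounds hold for $e_g$. Integrating by parts with $w(0)=w(1)=0$, the deterministic parts of (\ref{eq:e1}) and (\ref{eq:e2}) are respectively
\begin{gather*}
\langle e_f,gw\rangle+\langle e_g,fw\rangle+\langle e_f,e_gw\rangle,\\
-\langle e_f,(gw)'\rangle+\langle e_g,f'w\rangle+\langle e_f',e_gw\rangle .
\end{gather*}
By (\ref{eq:interp}), the first has modulus at most $C\{(\Omega/J)^{2s-1}+(\Omega/N)^s\}\le C\eta_1/\sqrt\nu$. The second obeys the same bound multiplied by $\Omega$.

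\emph{Degree one.} The linear part of (\ref{eq:e2}) is
\[
-\big\langle\theta^T\xi^G,\Pi_J[\{(g+e_g)w\}']\big\rangle
+\big\langle u^T\xi^{G'},\Pi_J[(f+e_f)'w]\big\rangle .
\]
The two test functions differ from $(gw)'$ and $f'w$ by at most $CJ^{1-s}\Omega^s\le C\Omega\eta_1$ in $L^2$. In (\ref{eq:e1}) the corresponding differences are at most $C(\Omega/J)^s\le C\eta_1$. Apply (\ref{eq:subg}) to these differences.

\emph{Degree two.} Applying (\ref{eq:subg}) on a $1/2$-net of the unit sphere of the range of $\Pi_J$ shows that $\|\xi_f\|_2\le C\sqrt{J/\nu}$ with probability at least $1-2e^{-J}$. On that event $\|\xi_f\|_2\le C\eta_1$, and $\|\xi_f'\|_2\le C\Omega\eta_1$ by (\ref{eq:approx}). The quadratic terms are $\langle u^T\xi^{G'},\Pi_J(\xi_fw)\rangle$ and $\langle u^T\xi^{G'},\Pi_J(\xi_f'w)\rangle$. Conditioning on $G$ and using (\ref{eq:subg}) completes the proof of (\ref{eq:rem}).

Part (i) follows from (\ref{eq:subg})--(\ref{eq:rem}) and homogeneity, with $\theta=e_1$ in (\ref{eq:e2}).

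For (ii), the same expansions and $b=Q\beta_0$ give
\[
\frac{\sqrt n}{L+1}\sum_lu^T(\hat b_l-\hat Q_l\beta_0)=\Xi+O_p(\eta_1\sigma B\|u\|),
\qquad \Xi=\frac{\sqrt n}{2L+2}\sum_{i=1}^nW_i(\psi_u)^T\epsilon_i ,
\]
where $W_i$ acts coordinatewise. By (\ref{eq:interp}), each of the three terms of $\psi_u$ is a constant vector $u_*$ times a scalar function $h$ with
\begin{equation}\label{eq:psi}
\|u_*\|\,\|h\|_2\le CB\|u\|,\qquad \|u_*\|\,\|h\|_{H^{s-1}}\le CB\Omega^{s-1}\|u\| .
\end{equation}
Since $\|\Sigma\|\le\sigma^2$, it follows that
\[
\|\Sigma^{1/2}(\psi_u-P_N\psi_u)\|_2\le C\eta_1\sigma B\|u\|=o(\sqrt{V(u)}).
\]
Lemma \ref{le:design} now gives $\operatorname{Var}\Xi=(1+o(1))V(u)$. It also bounds the sum of the third absolute moments of the summands of $\Xi$ by $C\sqrt{N/n}\,\sigma^3\|\psi_u\|_2^3$. This is $o(V(u)^{3/2})$ by (B), so Lyapunov's theorem applies.
\end{proof}

\begin{lemma}\label{le:eigen}
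There is an event $\mathcal A$ of probability at least $1-Cp^{-2}$ on which, for all folds $l$ and all index sets $T,T'$ of size at most $d$,
\[
\|(\hat Q_l-Q)_{TT'}\|\le C\rho q,\qquad \|(\hat b_l-b)_T\|\le C\Omega\rho q .
\]
On $\mathcal A$ the eigenvalues of $(\hat Q_l)_{TT}$ lie in $[3\rho/4,1+\rho/4]$.
\end{lemma}
\begin{proof}
There are at most $e^D$ sets of size $d$, and the unit sphere of $\mathbb R^d$ has a $1/4$-net with at most $9^d$ points. The norm of a matrix is at most twice the maximum of its bilinear form over two such nets. Apply Theorem \ref{th:fun}(i) with $z=9D$, which (\ref{eq:DJ}) permits, and take a union bound. The last statement follows from (C) and $q\to0$.
\end{proof}

We next introduce the sequence with which (\ref{eq:rec}) is coupled. Fix a deterministic $T\supset S$ with $|T|\le d$, and write $H=H_T$ and $\Delta=\hat Q_0-Q$. Put $\theta^{(0)}=\beta_0$ and $c_0^o=\hat Q_0\beta_0$, and for $l\ge1$ put
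\[
c_l^o=\hat b_l+(\hat Q_0-\hat Q_l)\theta^{(l-1)},\qquad \theta^{(l)}=Hc_l^o .
\]
Also let
\[
\delta_l=\theta^{(l)}-\beta_0,\qquad y_l=c_l^o-\hat Q_0\beta_0,\qquad
\zeta_l=(\hat b_l-b)-(\hat Q_l-Q)\theta^{(l-1)} .
\]
On $\mathcal A$ we have $H\hat Q_0\beta_0=\beta_0$. Together with $b=Q\beta_0$, this gives
\begin{equation}\label{eq:y}
\delta_l=Hy_l,\qquad y_0=0,\qquad y_l=\zeta_l+\Delta Hy_{l-1}.
\end{equation}

\begin{lemma}\label{le:ref}
Let $0\le l\le L$.
\begin{itemize}
\item[(a)] On $\mathcal A$, $\|\delta_l\|\le CqB$.
\item[(b)] If $u$ is $d$-sparse and depends only on fold $0$, then for $1\le z\le J$,
\[
P\big(\mathcal A\cap\{|u^Ty_l|>C\|u\|B\sqrt{z/\nu}\}\big)\le Ce^{-z}.
\]
\item[(c)] If (\ref{eq:rec}) is run with $H$, then $\|(c_L-c_L^o)_T\|\le C\eta_2B/\sqrt\nu$ on $\mathcal A$.
\item[(d)] With probability at least $1-Cp^{-2}$, $\max_l\|\delta_l\|_\infty\le C\omega/\rho$, and the recursion in (c) satisfies $\|\beta^{(L)}-\beta_0\|_\infty\le C\omega/\rho$.
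\end{itemize}
\end{lemma}
\begin{proof}
On $\mathcal A$ we have $\|H\|\le2/\rho$. By (\ref{eq:y}) and Lemma \ref{le:eigen}, $\|\delta_l\|\le Cq(B+\|\delta_{l-1}\|)$, which proves (a).

Iterating (\ref{eq:y}) gives $u^Ty_l=\sum_{i=1}^lu_i^T\zeta_i$, where $u_i=(H\Delta)^{l-i}u$. The vectors $u_i$ and $\theta^{(i-1)}$ are $d$-sparse and depend only on folds $0,\ldots,i-1$. Conditionally on those folds, Theorem \ref{th:fun}(i) gives
\[
|u_i^T\zeta_i|\le C\|u_i\|(\Omega+\|\theta^{(i-1)}\|)\sqrt{z/\nu}
\]
with probability at least $1-Ce^{-z}$. On $\mathcal A$, $\|u_i\|\le\|u\|$ and $\|\theta^{(i-1)}\|\le2B$. This proves (b).

For (c), note that on $\mathcal A$
\[
c_l-c_l^o=(\hat Q_0-\hat Q_l)H(c_{l-1}-c_{l-1}^o),\qquad \|(c_0-c_0^o)_T\|\le CB\sqrt{D/\nu}.
\]
Each step multiplies the norm on $T$ by at most $Cq$.

For (d), apply (b) with $u=He_j$ and $z=3\log p$, and take a union bound over $j$ and $l$. Then use (c) and $\beta^{(L)}-\theta^{(L)}=H(c_L-c_L^o)$.
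\end{proof}

The next lemma shows that the penalized map is stable around a vector satisfying the oracle optimality conditions. Write $\|c\|_{(d)}=\max_{|T|\le d}\|c_T\|$.

\begin{lemma}\label{le:solver}
Suppose that $60k\le\rho^2d$ and that $\mathcal A$ holds. Let $\theta$ be supported on $S$, and let $c^o$ be such that
\[
\min_{j\in S}|\theta_j|\ge a\lambda,\qquad (c^o-\hat Q_0\theta)_S=0,\qquad \|c^o-\hat Q_0\theta\|_\infty\le\lambda .
\]
Then, for every $c\in\mathbb R^p$,
\[
\|\mathcal T_\lambda(c)-\theta\|\le\|\theta\|/\nu+5\rho^{-1}\|c-c^o\|_{(d)} .
\]
\end{lemma}
\begin{proof}
The hypotheses imply $\theta=\operatorname{soft}_\lambda\{\theta-\hat Q_0\theta+c^o+g_\lambda(\theta)\}$ and $K\ge17k/\rho^2$. Let $\beta$ be $K$-sparse. Let $\tilde\beta$ be the vector obtained in (\ref{eq:inner}) before $\operatorname{top}_K$ is applied, let $T_+$ be the $K$ retained indices, and let $\beta^+$ be the new iterate. The set $U=\operatorname{supp}\beta\cup T_+\cup S$ has at most $d$ elements.

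Since $g_\lambda$ is nondecreasing with Lipschitz constant $\rho/4$, we have $g_\lambda(\beta)-g_\lambda(\theta)=\Lambda(\beta-\theta)$ for a diagonal $\Lambda$ with entries in $[0,\rho/4]$. The eigenvalues of $(I-\hat Q_0+\Lambda)_{UU}$ lie in $[-\rho/4,1-\rho/2]$. Soft thresholding is $1$-Lipschitz in each coordinate, so
\[
\|(\tilde\beta-\theta)_U\|\le(1-\rho/2)\|\beta-\theta\|+\|c-c^o\|_{(d)} .
\]
No entry of $\tilde\beta$ on $S\setminus T_+$ exceeds in modulus any entry on $T_+\setminus S$. Hence
\[
\|\tilde\beta_{S\setminus T_+}\|^2\le\frac k{K-k}\|\tilde\beta_{T_+\setminus S}\|^2\le\frac{\rho^2}{16}\|(\tilde\beta-\theta)_U\|^2 .
\]
It follows that
\[
\|\beta^+-\theta\|\le(1+\rho/4)\|(\tilde\beta-\theta)_U\|
\le(1-\rho/4)\|\beta-\theta\|+\tfrac54\|c-c^o\|_{(d)} .
\]
Iterating $\lceil4\rho^{-1}\log\nu\rceil$ times from zero proves the lemma.
\end{proof}

\begin{lemma}\label{le:select}
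Under (A)--(G), $P(\hat S\ne S)\le Cp^{-2}$.
\end{lemma}
\begin{proof}
It suffices to show that $\|\beta^{(L)}-\beta_0\|_\infty<t$. If $d=p$, this follows from Lemma \ref{le:ref}(d) with $T=\{1,\ldots,p\}$.

Let $d<p$ and take $T=S$. On $\mathcal A$, the vector $c_l^o-\hat Q_0\theta^{(l)}$ vanishes on $S$. Its entry at $j\notin S$ is $u_j^Ty_l$, where $u_j=e_j-H\hat Q_0e_j$. The matrix $\hat Q_0$ is positive definite on $S\cup\{j\}$, so positivity of the Schur complement gives
\[
\|H\hat Q_0e_j\|^2\le\|H\|\,e_j^T\hat Q_0H\hat Q_0e_j\le\|H\|(\hat Q_0)_{jj}\le C/\rho .
\]
Use Lemma \ref{le:ref}(b) with $z=3\log p$, together with part (d). With probability at least $1-Cp^{-2}$, the event $\mathcal A$ holds and, for all $l$,
\[
\|c_l^o-\hat Q_0\theta^{(l)}\|_\infty\le C\omega/\sqrt\rho\le\lambda,\qquad
\|\delta_l\|_\infty\le C\omega/\rho\le t/2 .
\]
Here we used $\lambda\ge\rho t/5$ and (G).

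On this event Lemma \ref{le:solver} applies to every pair $(\theta^{(l)},c_l^o)$. We have $\|c_0-c_0^o\|_{(d)}\le C\rho qB$. For $l\ge1$,
\[
c_l-c_l^o=(\hat Q_0-\hat Q_l)(\beta^{(l-1)}-\theta^{(l-1)}),
\]
and the last factor is $d$-sparse. Therefore $\|\beta^{(0)}-\theta^{(0)}\|\le CqB+B/\nu$ and
\[
\|\beta^{(l)}-\theta^{(l)}\|\le Cq\|\beta^{(l-1)}-\theta^{(l-1)}\|+2B/\nu .
\]
By (F), $\|\beta^{(L)}-\theta^{(L)}\|\le CB(q^{L+1}+1/\nu)=o(\omega/\rho)$. This is eventually less than $t/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:oracle}]
By Lemma \ref{le:select}, we may replace $\hat S$ by the deterministic set $S$ in the final runs. Part (i) then follows from Lemma \ref{le:ref}(d), applied to each cyclic relabeling.

For (ii), consider one run with $T=S$. On $\mathcal A$ we have $H\gamma=v-u$, where $u=H\Delta v$ depends only on fold $0$ and $\|u\|\le Cq\|v\|$. By (\ref{eq:y}),
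\begin{align*}
\gamma^T(\beta^{(L)}-\beta_0)
&=(v-u)^Ty_L+(v-u)^T(c_L-c_L^o)\\
&=v^T(\hat b_L-\hat Q_L\beta_0)-v^T(\hat Q_L-Q)\delta_{L-1}\\
&\qquad+u^T(y_{L-1}-y_L)+(v-u)^T(c_L-c_L^o).
\end{align*}
Each of the last three terms is $O_p(\eta_2B\|v\|/\sqrt\nu)$. For the first of them, condition on folds $0,\ldots,L-1$ and use Theorem \ref{th:fun}(i) and Lemma \ref{le:ref}(a). For the other two, use parts (b) and (c) of that lemma.

Every fold comes last in exactly one relabeling. Averaging gives
\[
\sqrt n\,\gamma^T(\hat\beta-\beta_0)=\frac{\sqrt n}{L+1}\sum_{l=0}^Lv^T(\hat b_l-\hat Q_l\beta_0)+O_p(\eta_2\tau_\gamma),
\]
and Theorem \ref{th:fun}(ii) proves (\ref{eq:clt}). The argument is uniform over designs in $\mathcal E$, so the conclusions also hold unconditionally.

The upper bound in (iii) follows from (\ref{eq:psi}). For the lower bound, put $g=v^Tm$. The normal equations give $\int rgw=0$, so for $j\ge2$
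\[
\langle(\psi_v)_j,g\rangle=-\beta_{0j}\,v^TQv .
\]
Since $\|g\|_2\le\|v\|$, we get $\|(\psi_v)_j\|_2\ge\rho|\beta_{0j}|\,\|v\|$. Sum the squares and use (B).
\end{proof}

The lower bounds are obtained by perturbing a single trajectory. Fix disjoint closed intervals $\mathcal I_1,\mathcal I_2,\mathcal I_3\subset(0,1)$ on which $w$ is positive. Fix also a nonzero smooth function $\chi$ supported in $\mathcal I_1$, with $|\chi|\le1$.

\begin{lemma}\label{le:base}
If $D\le\Omega$, there are a constant $\rho_0>0$ and a smooth trajectory $m^*$, with Gram matrix $Q^*$, having the following properties.
\begin{itemize}
\item[(a)] For every $d$-sparse unit vector $u$, we have $u^TQ^*u\ge9\rho_0$, $\|u^Tm^*\|_2\le1/2$ and $\|u^Tm^*\|_{H^s}\le\Omega^s/2$.
\item[(b)] Coordinates $1$ and $2$ are supported in $\mathcal I_1$ and satisfy $(m_1^*)'=\Omega(m_2^*-m_1^*)$. Their Gram matrix converges to a positive definite limit.
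\item[(c)] Coordinates $3,\ldots,p-3$ are supported in $\mathcal I_2$. If $\theta$ is $d$-sparse and supported on these indices, then $h_\theta(x)=\Omega\int_0^x\theta^Tm^*$ is supported in $\mathcal I_2$ and $\|h_\theta\|_2+\Omega^{-s}\|h_\theta\|_{H^s}\le C\|\theta\|$.
\item[(d)] The last three coordinates have disjoint supports in $\mathcal I_3$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $f_1=\chi\sin(\Omega x)$ and $f_2=f_1+f_1'/\Omega$. Since $\Omega\ge\log p\to\infty$, the Riemann--Lebesgue lemma shows that their Gram matrix tends to
\[
\frac12\int\chi^2w\begin{pmatrix}1&1\\1&2\end{pmatrix}.
\]
For a large absolute constant $C_0$ and $M=\lceil C_0\Omega\rceil\ge C_0D$, there is an $M\times p$ matrix $\Upsilon$ with $\|u\|/2\le\|\Upsilon u\|\le2\|u\|$ for all $d$-sparse $u$ \cite{bddw}. Cut $\mathcal I_2$ into $M$ cells of length $\ell\asymp1/\Omega$, with left endpoints $x_i$. Take a smooth $\Psi$ compactly supported in $(0,1)$ with $\|\Psi'\|_2=1$, and set
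\[
f_j(x)=\sum_{i=1}^M\Upsilon_{ij}\,\ell^{-1/2}\Psi'\big((x-x_i)/\ell\big),\qquad 3\le j\le p-3 .
\]
Let the last three $f_j$ be fixed nonzero smooth functions as in (d).

The rescaled copies of $\Psi'$ are orthonormal and have disjoint supports. Each differentiation costs a factor of order $\Omega$. Integration gains such a factor and leaves each term supported in its cell. This gives the required norm bounds for integer orders, and interpolation gives them for order $s$. Take $m^*=c_0(f_1,\ldots,f_p)^T$ with $c_0$ small, and then take $\rho_0$ small.
\end{proof}

Part (a) forces $\sqrt{\rho_0}\le1/6$. Consequently, $m^*+h$ satisfies (C) with strict inequalities whenever $\rho\le\rho_0$ and, for all unit vectors $u$,
\begin{equation}\label{eq:slack}
\|u^Th\|_2\le\sqrt{\rho_0},\qquad \|u^Th\|_{H^s}\le\Omega^s/4 .
\end{equation}

\begin{proof}[Proof of Theorem \ref{th:lower}]
\emph{Selection.} Let $\theta$ be $(k-2)$-sparse and supported on $\{3,\ldots,p-3\}$, with norm below a small constant. Put $m^\theta=m^*+(e_1+e_2)h_\theta$. Then (\ref{eq:slack}) holds, and
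\[
(m_1^\theta)'=\Omega(-e_1+e_2+\theta)^Tm^\theta .
\]
Thus $\beta_0=\Omega(-e_1+e_2+\theta)$ and $r=0$.

Take $\theta=c_*\sqrt{\log p/\nu}\,e_j$ for $3\le j\le p-3$. As $\log p\le\nu$, these give $p-5$ members of $\mathcal M(\mu)$ with distinct supports when $c_*$ is small. The Kullback--Leibler divergence between any two of the data distributions is
\[
\nu\|h_\theta-h_{\theta'}\|_2^2\le Cc_*^2\log p\le\tfrac14\log p .
\]
By Fano's inequality \cite{tsy}, the maximal error probability is at least $1-(\frac14\log p+\log2)/\log(p-5)$. This proves (i).

\medskip\noindent\emph{Two priors.} Fix $y>0$ and a small constant $c_1>0$, and put
\[
R=(\sqrt\nu/y)^{1/(2s-1)}\to\infty,\qquad J_*=\lceil R\Omega\rceil,\qquad \kappa=c_1R^{-s}.
\]
Then $\kappa^2J_*=(1+o(1))c_1^2y\Omega/\sqrt\nu$. With independent standard normal variables $U_j,\tilde U_j$, define
\[
Z(x)=J_*^{-1/2}\sum_{J_*<j\le2J_*}(U_j\sin2\pi jx+\tilde U_j\cos2\pi jx).
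\]
The priors $\pi_\pm$ are the laws of $m^*+h$, where
\[
h_1=\kappa\chi Z,\qquad h_2=\pm\kappa\chi Z'/J_*,\qquad h_j=0\quad(j\ge3).
\]
We have $\|Z\|_2\to1$ in probability, and
\[
\|h_i\|_2\le C\kappa\|Z\|_2,\qquad \|h_i\|_{H^s}\le C\kappa J_*^s\|Z\|_2\le Cc_1\Omega^s\|Z\|_2 .
\]
So (\ref{eq:slack}) holds with prior probability tending to one, for a choice of $c_1$ that does not depend on $y$.

\medskip\noindent\emph{Separation of the targets.} Let $S=\{1,2\}$. The residual from projecting $m_1'$ on $(m_1,m_2)$ is supported in $\mathcal I_1$, so it is orthogonal to all other coordinates. Hence $\beta_0$ is supported on $S$. With $\beta^*=\Omega(e_2-e_1)$, Lemma \ref{le:base}(b) gives
\begin{equation}\label{eq:shift}
\{Q_{SS}(\beta_0-\beta^*)_S\}_i=\int(h_1'-\beta^{*T}h)(m_i^*+h_i)w,\qquad i=1,2 .
\end{equation}

After integration by parts, the terms linear in $h$ have the form $\langle h_j,f\rangle$ with $\|f\|_{H^{s-1}}\le C\Omega^s$. They are centered normal variables. The function $\chi f$ is compactly supported in $(0,1)$, so its squared Fourier coefficients beyond $J_*$ sum to at most $CJ_*^{2-2s}\Omega^{2s}$. The variances are therefore at most
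\[
C\kappa^2J_*^{1-2s}\Omega^{2s}\le C\kappa^4J_* .
\]
Thus the linear terms are $o_p(\kappa^2J_*)$.

Among the quadratic terms,
\[
\int(\beta^{*T}h)h_iw=O_p(\Omega\kappa^2),\qquad \int h_1'h_1w=-\tfrac12\int h_1^2w'=O_p(\kappa^2),
\]
and both are $o_p(\kappa^2J_*)$. The remaining term is
\[
\int h_1'h_2w=\pm\kappa^2J_*\int\chi^2w\,(Z'/J_*)^2+O_p(\kappa^2).
\]
The last integral has mean tending to $(28\pi^2/3)\int\chi^2w>0$. It is a quadratic form in $2J_*$ standard normal variables whose matrix has norm $O(1/J_*)$, so its variance is $O(1/J_*)$.

Since $Q_{SS}-Q_{SS}^*=o_p(1)$, equation (\ref{eq:shift}) shows that under $\pi_\pm$
\begin{equation}\label{eq:sep}
\beta_{02}=\Omega\pm(2c_2+o_p(1))\,y\Omega/\sqrt\nu,\qquad \beta_{01}=-\Omega(1+o_p(1)),
\end{equation}
where $c_2>0$ does not depend on $y$. In particular, $\pi_\pm(\mathcal M_2)\to1$.

\medskip\noindent\emph{Distance between the mixtures.} Let $P_\pm$ be the distribution of the data under $\pi_\pm$. Given the design, the responses are Gaussian with a common mean and covariance matrices $\Sigma_\pm\succeq\sigma^2I$. Put $E_0=\Sigma_+-\Sigma_-$. The sum of the two conditional Kullback--Leibler divergences is
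\[
\tfrac12\operatorname{tr}(\Sigma_+^{-1}E_0\Sigma_-^{-1}E_0)\le\|E_0\|_F^2/(2\sigma^4).
\]
Only the covariances between $Y_{i1}$ and $Y_{i'2}$ differ under the two priors, and the difference is
\[
2\kappa^2\chi(X_i)\chi(X_{i'})J_*^{-2}\sum_{J_*<j\le2J_*}2\pi j\sin\{2\pi j(X_i-X_{i'})\}.
\]
This vanishes for $i=i'$. For $i\ne i'$ its mean square is at most $C\kappa^4/J_*$, by orthogonality of the sines. Therefore
\[
\operatorname{KL}(P_+,P_-)\le\frac{C\nu^2\kappa^4}{J_*}\le\frac{C\nu^2}{R^{4s+1}\Omega}
=Cy^{2+3/(2s-1)}\frac{\nu^\alpha}\Omega .
\]
By Pinsker's inequality, for every estimator,
\begin{equation}\label{eq:tv}
P_+(\tilde\beta_2>\Omega)-P_-(\tilde\beta_2>\Omega)\le Cy^{1+3/(4s-2)}(\nu^\alpha/\Omega)^{1/2}.
\end{equation}

Suppose an estimator as in (ii) exists, and let $\Phi$ be the standard normal distribution function. For either sign,
\begin{equation}\label{eq:onesided}
\inf_{m\in\mathcal M_2}P_m\big\{\pm(\tilde\beta_2-\beta_{02})\le c_2y\Omega/\sqrt\nu\big\}\ge\Phi(c_2y/C_2)-o(1).
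\end{equation}
By (\ref{eq:sep}), the left side of (\ref{eq:tv}) is then at least $2\Phi(c_2y/C_2)-1-o(1)$. Pass to a subsequence on which $\nu^\alpha/\Omega$ is bounded. We obtain
\[
2\Phi(c_2y/C_2)-1\le C'y^{1+3/(4s-2)}\qquad\text{for all }y>0,
\]
with $C'$ independent of $y$. This is false for small $y$, which proves (ii).

If $\Omega/\nu^\alpha\to\infty$, the right side of (\ref{eq:tv}) tends to zero for every $y$. Hence
\[
\max\{P_+(\tilde\beta_2\le\Omega),\,P_-(\tilde\beta_2>\Omega)\}\ge1/2-o(1).
\]
Taking $y=z/c_2$ in (\ref{eq:sep}) proves (iii).

\medskip\noindent\emph{Autonomous systems.} Every member of the classes used above is smooth and satisfies (C) strictly. Its residual $r$ is supported in $\mathcal I_1$, and the last three entries of $\beta_0$ vanish. Choose smooth functions $\phi_1,\phi_2,\phi_3$ with disjoint supports in $\mathcal I_1$ and $\int\phi_irw=\int xrw$; take them to be zero if $r=0$. Add $\varepsilon\{x-\phi_i(x)\}$ to coordinate $p+1-i$, for $i=1,2,3$. The normal equations hold with the same $\beta_0$, and (C) holds for small $\varepsilon>0$.

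Each modified coordinate equals $\varepsilon x$ outside a closed set, and these three sets are disjoint. Any two times avoid at least one of them. The modified curve is therefore injective with nonzero velocity. The velocity field of a smooth embedded arc extends to a smooth field $F$ on $\mathbb R^p$, so the curve solves (\ref{eq:ode}).

For fixed $n$, the distribution of the data converges in total variation to the original one as $\varepsilon\to0$, while $\beta_0$ is unchanged. The error probabilities in (i) and (iii), and the probabilities in (\ref{eq:onesided}), pass to this limit. All three arguments therefore apply to the restricted classes.
\end{proof}

\begin{proof}[Proof of Corollary \ref{co:sharp}]
Suppose $\Omega=o(\nu^\alpha)$. Since $\Omega\ge1$, this forces $s>5/4$. For the stated $J$, we have $J/\Omega\to\infty$ and
\[
\frac{J^3}{\nu\Omega^2}\asymp\nu\Big(\frac\Omega J\Big)^{4s-2}\asymp\Big(\frac\Omega{\nu^\alpha}\Big)^{(4s-2)/(4s+1)}\to0 .
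\]
As $\nu=O(n)$ and $\alpha<1$, it follows that $J=o(n^{(1+2\alpha)/3})=o(N)$. Moreover,
\[
\sqrt\nu(\Omega/N)^s=O\big(n^{1/2-3s/(4s-2)}\log^{2s}n\big)\to0 .
\]
Thus (E) holds. The choice of $L$ gives $\alpha(1+1/L)\le1$, so (F) follows from $D\le\Omega$. Condition (G) holds when $C_3$ is large. Theorem \ref{th:oracle} now gives the oracle property on $\mathcal M(\mu)$.

Conversely, $\log p\le\Omega=o(\nu)$ implies $\mu\le\Omega/2$ eventually, so $\mathcal M_2\subset\mathcal M(\mu)$. By (\ref{eq:psi}), which uses only (A), (C) and (D), we have $V_\gamma\le C\sigma^2\Omega^2/\rho^2$ on this class. If $\Omega/\nu^\alpha\not\to0$, Theorem \ref{th:lower}(ii) therefore rules out (\ref{eq:clt}) for $\gamma=e_2$. The last assertion is Theorem \ref{th:lower}(i).
\end{proof}

\begin{thebibliography}{99}
\bibitem{bddw} R. Baraniuk, M. Davenport, R. DeVore and M. Wakin. A simple proof of the restricted isometry property for random matrices. \emph{Constr. Approx.} 28:253--263, 2008.
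\bibitem{br} P. J. Bickel and Y. Ritov. Estimating integrated squared density derivatives: sharp best order of convergence estimates. \emph{Sankhy\=a A} 50:381--393, 1988.
\bibitem{bs} S. C. Brenner and L. R. Scott. \emph{The Mathematical Theory of Finite Element Methods}, 3rd ed. Springer, 2008.
\bibitem{brunel} N. J.-B. Brunel. Parameter estimation of ODE's via nonparametric estimators. \emph{Electron. J. Stat.} 2:1242--1267, 2008.
\bibitem{ckr} W. Chang, A. K. Kuchibhotla and A. Rinaldo. Inference for projection parameters in linear regression: beyond $d=o(n^{1/2})$. arXiv:2307.00795, 2023.
\bibitem{csw} S. Chen, A. Shojaie and D. M. Witten. Network reconstruction from high-dimensional ordinary differential equations. \emph{J. Amer. Statist. Assoc.} 112:1697--1707, 2017.
\bibitem{dml} V. Chernozhukov, D. Chetverikov, M. Demirer, E. Duflo, C. Hansen, W. Newey and J. Robins. Double/debiased machine learning for treatment and structural parameters. \emph{Econom. J.} 21:C1--C68, 2018.
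\bibitem{dl22} X. Dai and L. Li. Kernel ordinary differential equations. \emph{J. Amer. Statist. Assoc.} 117:1711--1725, 2022.
\bibitem{dl24} X. Dai and L. Li. Post-regularization confidence bands for ordinary differential equations. \emph{J. Mach. Learn. Res.} 25(23):1--51, 2024.
\bibitem{dk} I. Dattner and C. A. J. Klaassen. Optimal rate of direct estimators in systems of ordinary differential equations linear in functions of the parameters. \emph{Electron. J. Stat.} 9:1939--1973, 2015.
\bibitem{fanli} J. Fan and R. Li. Variable selection via nonconcave penalized likelihood and its oracle properties. \emph{J. Amer. Statist. Assoc.} 96:1348--1360, 2001.
\bibitem{gk} S. Gugushvili and C. A. J. Klaassen. $\sqrt n$-consistent parameter estimation for systems of ordinary differential equations: bypassing numerical integration via smoothing. \emph{Bernoulli} 18:1061--1098, 2012.
\bibitem{psi} A. Islam, S. Nishino, T. Shiraishi and I. Takeuchi. PSI-SINDy: post-selection inference for sparse identification of nonlinear dynamics. arXiv:2610.11486, 2026.
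\bibitem{jtk} P. Jain, A. Tewari and P. Kar. On iterative hard thresholding methods for high-dimensional M-estimation. \emph{Adv. Neural Inf. Process. Syst.} 27, 2014.
\bibitem{jly} M. I. Jordan, J. D. Lee and Y. Yang. Communication-efficient distributed statistical inference. \emph{J. Amer. Statist. Assoc.} 114:668--681, 2019.
\bibitem{kl} V. Koltchinskii and M. Li. Functional estimation in high-dimensional and infinite-dimensional models. arXiv preprint, 2023.
\bibitem{lian} H. Lian. Parameter estimation of high-dimensional linear differential equations. arXiv:0804.4266, 2008.
\bibitem{lw12} P.-L. Loh and M. J. Wainwright. High-dimensional regression with noisy and missing data: provable guarantees with nonconvexity. \emph{Ann. Statist.} 40:1637--1664, 2012.
\bibitem{lw17} P.-L. Loh and M. J. Wainwright. Support recovery without incoherence: a case for nonconvex regularization. \emph{Ann. Statist.} 45:2455--2482, 2017.
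\bibitem{lu} T. Lu, H. Liang, H. Li and H. Wu. High-dimensional ODEs coupled with mixed-effects modeling techniques for dynamic gene regulatory network identification. \emph{J. Amer. Statist. Assoc.} 106:1242--1258, 2011.
\bibitem{massart} P. Massart. \emph{Concentration Inequalities and Model Selection}. Springer, 2007.
\bibitem{robins} J. Robins, L. Li, E. Tchetgen and A. van der Vaart. Higher order influence functions and minimax estimation of nonlinear functionals. \emph{IMS Collections} 2:335--421, 2008.
\bibitem{tsy} A. B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\bibitem{varah} J. M. Varah. A spline least squares method for numerical parameter estimation in differential equations. \emph{SIAM J. Sci. Stat. Comput.} 3:28--46, 1982.
\bibitem{wksz} J. Wang, M. Kolar, N. Srebro and T. Zhang. Efficient distributed learning with sparsity. \emph{Proc. 34th Int. Conf. Mach. Learn.}, 2017.
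\bibitem{wang24} Y. Wang, W. Huang, M. Gong, X. Geng, T. Liu, K. Zhang and D. Tao. Identifiability and asymptotics in learning homogeneous linear ODE systems from discrete observations. arXiv:2210.05955, 2022.
\bibitem{wu} L. Wu, X. Qiu, Y. Yuan and H. Wu. Parameter estimation and variable selection for big systems of linear ordinary differential equations: a matrix-based approach. \emph{J. Amer. Statist. Assoc.} 114:657--667, 2019.
\end{thebibliography}

\end{document}
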